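# The exact limit of Lipschitz algorithms for sparse linear regression as a variable selection problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well an algorithm can fit $M=\alpha N$ data points using $\rho N$ out of $N$ variables, where $\rho<\alpha<1$. The design matrix is i.i.d. Gaussian, the signal has i.i.d. bounded or Bernoulli–Gaussian components, and the noise is Gaussian with positive variance. We give a scalar variational formula for a fit error that message passing attains, to any fixed accuracy, in time $O(N^2)$. If message passing is Bayes-optimal for estimating the signal, we prove that no algorithm depending on the design in a Lipschitz manner fits better. Without this condition, we determine the behaviour as $\delta=\alpha-\rho$ tends to zero, after $N\to\infty$. The best error of Lipschitz algorithms is $\exp\{-(1+o(1))\log^2(1/\delta)\}$. The minimum error is $\exp\{-(2H_2(\alpha)+o(1))/\delta\}$, where $H_2$ is the binary entropy. The ground state is therefore far beyond the reach of these algorithms when $\rho$ is close to $\alpha$, although replica calculations have found no glass transition at large $\rho$.

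## 1 Introduction

Variable selection asks for a small set of columns of a matrix whose span lies close to a given data vector. We consider data of the form
$$\mathbf y=A\mathbf x_0+\boldsymbol\xi\in\mathbb R^M,$$
with a random design $A\in\mathbb R^{M\times N}$, and the best subset problem
$$\epsilon_{\rm GS}=\min\Big\{\frac1{2M}\sum_{\mu}(\mathbf y-A\mathbf x)_\mu^2:\ \mathbf x\text{ has at most }K\text{ nonzero components}\Big\}.\tag{1}$$
This problem is NP-hard in the worst case [3]. The natural question for random instances is how small a fit error algorithms can reach.

Obuchi, Nakanishi-Ohno, Okada and Kabashima [1] approached this question through a replica computation of the number of supports with a given error, continuing their study of data compression [2]. They used phase transitions of the ensemble of supports to locate an algorithmic limit. Where no transition precedes the ground state, they inferred that local search can find it. For noisy data they found such a region at large $K$. The comparison with greedy methods in [2] also left open how far those methods can be improved.

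We treat the question rigorously for Lipschitz algorithms, the class in which sharp algorithmic thresholds of spin glasses have been established [4]. Under the assumptions of sec. 2.1, we obtain two results.

The first is a formula for the algorithmic limit at every $\rho=K/N$ below $\alpha=M/N$. Message passing always attains it. No Lipschitz algorithm improves on it, provided that message passing estimates the signal optimally. This proviso is automatic in the compression problem $\mathbf x_0=0$.

The second result needs no such proviso. It evaluates both the algorithmic limit and the ground state as $\delta=\alpha-\rho\to0$, with sharp constants in the exponents. The exponents are $\log^2(1/\delta)$ and $2H_2(\alpha)/\delta$, respectively. The gap resembles that of number partitioning [17].

Sec. 2 fixes the setting and discusses earlier work. Sec. 3 states the theorems, and sec. 4 discusses their scope. The proofs are in Appendices A and B.

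## 2 Problem and Formulation

### 2.1 Problem setting and notation

Fix $0<\rho<\alpha<1$ and $\sigma>0$. Let $M=\lfloor\alpha N\rfloor$, $K=\lfloor\rho N\rfloor$ and $N\to\infty$. The entries of $A$, $\boldsymbol\xi$ and $\mathbf x_0$ are independent, with laws $\mathcal N(0,1/N)$, $\mathcal N(0,\sigma^2)$ and $P$. The prior $P$ has bounded support or is Bernoulli–Gaussian. The case $\mathbf x_0=0$ is allowed.

We write $|\cdot|$ for Euclidean and Frobenius norms and for the total mass of a measure. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are normalised by the dimension, so that $\|\mathbf y\|^2=|\mathbf y|^2/M$. For scalar random variables they refer to $L^2$. We put $H_2(p)=-p\log p-(1-p)\log(1-p)$. The solutions at level $\epsilon$ form the set
$$\mathcal S(\epsilon)=\{\mathbf x\in\mathbb R^N:\ \mathbf x\text{ is }K\text{-sparse},\ \tfrac12\|\mathbf y-A\mathbf x\|^2\le\epsilon\}.$$

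A *Lipschitz algorithm* is a sequence of measurable maps $\mathbf x(A,\mathbf y,\omega)\in\mathbb R^N$, where $\omega$ is an independent random seed, such that
$$\|\mathbf x(A,\mathbf y,\omega)-\mathbf x(A',\mathbf y,\omega)\|\le L\,|A-A'|$$
for some $L$ independent of $N$. Neither the running time nor the dependence on $\mathbf y$ and $\omega$ is restricted.

A level $\epsilon$ is *reachable* if, for every $\eta>0$, some Lipschitz algorithm satisfies
$$\limsup_{N\to\infty}\ \mathbb P\big(\|\mathbf x-\mathbf x'\|\le\eta\text{ for some }\mathbf x'\in\mathcal S(\epsilon)\big)>0.$$
The algorithmic limit $\epsilon_{\rm Lip}$ is the infimum of the reachable levels.

A *first-order method* starts from $\mathbf y$ and finitely many standard Gaussian seed vectors in $\mathbb R^N$, and performs a fixed number of steps. Each step multiplies an available vector by $A$ or $A^\top$, or applies a fixed Lipschitz function coordinatewise to available vectors of equal length. The cost is $O(N^2)$. Examples are a fixed number of iterations of approximate message passing (AMP) or of proximal gradient descent with a Lipschitz thresholding rule.

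With high probability, a first-order method agrees with a Lipschitz algorithm. To see this, project $A$ onto the convex set $\{\|A\|_{\rm op}\le3\}$, and return zero if $\mathbf y$ or a seed vector has atypically large norm.

### 2.2 Outline of analysis

Reveal the design gradually and follow the conditional mean of one coordinate of the output. Each change of this martingale adds fresh error to the residual. Correlating the output with $A^\top$ times a residual direction cancels error, but only error that has already been created. The algorithmic limit is the best balance between creation and cancellation under this ordering constraint.

For the lower bound, we extract such a scalar description from an arbitrary Lipschitz map by Gaussian integration by parts. The signal is handled by conditioning on a run of AMP and reordering its iterates so that the fixed point comes first.

### 2.3 Relationship to Bayesian inference

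Let $x_0\sim P$ and $Z\sim\mathcal N(0,1)$ be independent, and let ${\rm mmse}(t)=\mathbb E\,{\rm Var}(x_0\mid x_0+\sqrt t Z)$. Let $v$ be the largest solution of
$$v=\sigma^2+{\rm mmse}(v/\alpha).\tag{2}$$
The fixed point of Bayesian AMP is described by the *Bayes pair*
$$s=x_0+\sqrt{v/\alpha}\,Z,\qquad m=\mathbb E[x_0\mid s].$$
The following condition says that AMP extracts all the available information about the signal.

**Condition (B).** A sample $\mathbf x_0'$ from the posterior given $(A,\mathbf y)$ satisfies $\mathbb P(\langle\mathbf x_0',\mathbf x_0\rangle>\mathbb Em^2+\eta)\to0$ for every $\eta>0$.

This is trivial if $P$ is a point mass. Otherwise, Barbier et al. [10, Theorem 2] prove that $|\langle\mathbf x_0',\mathbf x_0\rangle|$ converges in probability to the overlap that optimises the replica symmetric potential, whenever that optimiser is unique. Optimisers correspond to solutions of (2). In particular, (B) holds whenever (2) has only one solution.

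We also use the *informed pair*, which describes an observer who is told the signal:
$$m=x_0,\qquad v=\sigma^2,\qquad s=x_0+\sqrt{v/\alpha}\,Z.$$
Both pairs satisfy $\langle m,s-m\rangle=v-\sigma^2$. For the Bayes pair this follows from Gaussian integration by parts and the identity $(v/\alpha)\,dm/ds={\rm Var}(x_0\mid s)$.

### 2.4 Related work

Incremental algorithms for spin glasses and their description by stochastic control are due to Subag, Montanari, and El Alaoui, Montanari and Sellke [9]. Huang and Sellke [4] proved their optimality among Lipschitz algorithms.

The closest lower bound to ours is that of Huang, Sellke and Sun [5]. They characterise Lipschitz algorithms for projection pursuit and perceptron models on unplanted Gaussian data. The idea of following the martingale of the output as the disorder is revealed comes from this line of work, and also appears in [6]. Montanari and Zhou analysed two-stage message passing for projection pursuit [7] and studied algorithmic thresholds for empirical risk minimisation with a planted model [8]. Our algorithm has the same two-stage design. The optimality of Bayesian AMP for estimation among first-order methods is proved in [19].

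What we add is a matching lower bound for the sparse problem with a planted signal, the explicit elimination of the residual from the control problem, and the sharp asymptotic solution of that problem.

For sparse regression, overlap gaps and Markov chain thresholds have been studied mainly for signal recovery with $K=o(N)$ [13]. Recovery by $\ell_0$ methods in the proportional regime is considered in [14]. First-moment bounds on small sparse singular values are standard [15]. Shmalo [16] found the exact exponential rate of the smallest singular value over all square submatrices, a homogeneous counterpart at $\delta=0$ of our ground-state estimate.

## 3 Analytical results

### 3.1 Summary of order parameters

A *control* consists of a filtration $(\mathcal F_t)_{0\le t\le t_*}$ with finite horizon and the usual conditions, together with

- an $\mathcal F_0$-measurable copy of the pair $(m,s)$;
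- an $(\mathcal F_t)$-Brownian motion $W$;
- a variable $X\in L^2(\mathcal F_{t_*})$, representing one coordinate of the output.

Put $X_t=\mathbb E[X\mid\mathcal F_t]$, and define $\beta\in L^2[0,t_*]$ by $\mathbb E[XW_t]=\int_0^t\beta$. The order parameters are two measures on $[0,t_*]$:
$$\mathsf a([0,t])=\mathbb E(X_t-m)^2,\qquad \mathsf b(dt)=\alpha^{-1}\beta(t)^2\,dt.$$
The first records when error is created, and the second when it can be cancelled. The uncancelled error is
$$\Gamma(\mathsf a,\mathsf b)=\sup_\lambda\Big\{\int\frac{\lambda}{1+\lambda}\,d\mathsf a-\int\lambda\,d\mathsf b\Big\},$$
where $\lambda$ ranges over bounded, nonnegative, nondecreasing functions. The *cost* of the control is
$$\mathcal E(X)=\frac{\big(\sigma^2-\langle X-m,s-m\rangle\big)^2}{v}+\Gamma(\mathsf a,\mathsf b).$$

### 3.2 Expression of the algorithmic limit

Using the Bayes pair, define
$$\epsilon_*=\tfrac12\inf\{\mathcal E(X):\ \mathbb P(X\ne0)\le\rho\},\tag{3}$$
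where the infimum is over controls. Let $\epsilon_\circ$ be the same quantity for the informed pair.

**Theorem 1.** *In the setting of sec. 2.1, the following hold.*

(i) *For every $\epsilon>\epsilon_*$ there is a first-order method whose output, truncated to its $K$ components of largest magnitude, belongs to $\mathcal S(\epsilon)$ with probability tending to one.*

(ii) $\epsilon_\circ\le\epsilon_{\rm Lip}\le\epsilon_*$.

(iii) *Under Condition (B), $\epsilon_{\rm Lip}=\epsilon_*$.*

Thus, under (B), for every $\epsilon<\epsilon_*$ there is $\eta>0$ such that every Lipschitz algorithm stays at distance at least $\eta$ from $\mathcal S(\epsilon)$ with probability tending to one. The method in (i) depends on $\alpha,\rho,\sigma,P$ and $\epsilon$.

### 3.3 The saturation limit

At $\rho=\alpha$ every support fits the data exactly. The next theorem describes the approach to this point, and does not assume (B).

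**Theorem 2.** *Fix $\alpha,\sigma,P$ as in sec. 2.1, and fix $\kappa>0$. For all sufficiently small $\delta=\alpha-\rho>0$, the following hold.*

(i) *Both $\epsilon=\epsilon_{\rm Lip}$ and $\epsilon=\epsilon_*$ satisfy*
$$(1-\kappa)\log^2(1/\delta)\le\log(1/\epsilon)\le(1+\kappa)\log^2(1/\delta).$$

(ii) *With probability tending to one as $N\to\infty$,*
$$\frac{2H_2(\alpha)-\kappa}{\delta}\le\log(1/\epsilon_{\rm GS})\le\frac{2H_2(\alpha)+\kappa}{\delta}.$$

The leading exponent in (i) does not depend on $\alpha$, the noise or the prior. The control that attains it imitates greedy selection, which gives a heuristic explanation. When $j$ residual degrees of freedom remain, a well-chosen new variable lowers the logarithm of the error by about $2\log(N/j)/j$. Summing over $j\ge\delta N$ gives $\log^2(1/\delta)$.

## 4 Conclusion

We have determined the limit of Lipschitz algorithms for noisy best subset selection with Gaussian design. The answer is exact under Condition (B). Without that condition, it is sharp to leading order in the exponent as $\rho\to\alpha$.

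Close to saturation, these algorithms cannot approach the ground state for any of the priors and positive noise levels considered here. For this class, the absence of a detected transition in [1] should therefore not be read as easiness at all large $\rho$.

The lower bounds concern Lipschitz algorithms, not all polynomial-time algorithms. In particular, we have not proved that they apply to the pair-flip simulated annealing of [1], which makes many discontinuous decisions. The exact value of $\epsilon_{\rm Lip}$ when (B) fails also remains open.

## Appendix A. Proof of Theorem 1

### A.1 The functional $\Gamma$ and discrete controls

A *tail* is a half-line $[t,\infty)$ or $(t,\infty)$. All measures below are finite and compactly supported. For finite sequences $a_j\ge0$ and $b_j\in\mathbb R$, write $\Gamma(a,b)$ for the value on the measures with masses $a_j^2$ and $b_j^2$ at $j$.

**Lemma 1.**

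(a) *If $\mathsf a(J)\le\mathsf a'(J)+\eta$ and $\mathsf b(J)\ge\mathsf b'(J)-\eta$ for every tail $J$, then*
$$\Gamma(\mathsf a,\mathsf b)\le\Gamma(\mathsf a',\mathsf b')+\eta+2\sqrt{\eta|\mathsf a|}.$$
*The last term can be omitted if $\mathsf b=\mathsf b'$.*

(b) *For every tail, $\sqrt{\mathsf a(J)}\le\sqrt{\mathsf b(J)}+\sqrt{\Gamma(\mathsf a,\mathsf b)}$.*

(c) *$\Gamma$ is subadditive in the pair $(\mathsf a,\mathsf b)$, $\Gamma(\mathsf b,\mathsf b)=0$, and $\Gamma(a,b)\le\sum_j(a_j-|b_j|)^2$.*

(d) *There is an upper triangular contraction $T$ with $|a-Tb|^2\le\Gamma(a,b)$, whose $j$th row vanishes whenever $a_j=0$.*

*Proof.* For (a), replacing $\lambda$ by $\min(\lambda,\Lambda)$ loses at most $|\mathsf a|/(1+\Lambda)$. The superlevel sets of $\lambda$ are tails, so changing the measures then loses at most $\eta+\Lambda\eta$. Take $\Lambda=\sqrt{|\mathsf a|/\eta}$. If $\mathsf b=\mathsf b'$, no truncation is needed.

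Parts (b) and (c) follow from the definition and the identity
$$\sup_{\lambda\ge0}\Big\{\frac{\lambda a^2}{1+\lambda}-\lambda b^2\Big\}=(a-|b|)_+^2\qquad(a\ge0).$$

For (d), index the sequences by $0,\dots,n$ and consider
$$F(p,\lambda)=\sum_j\big\{(a_j-\sqrt{p_j})^2+\lambda_j(p_j-b_j^2)\big\},\qquad 0\le p_j\le a_j^2.$$
It is convex in $p$ and affine in $\lambda$, and $\sup_\lambda\min_pF=\Gamma(a,b)$. By the minimax theorem, some $p$ has $\sup_\lambda F=\Gamma(a,b)$. For this $p$,
$$\sum_j(a_j-\sqrt{p_j})^2\le\Gamma(a,b),\qquad r_j^2:=\sum_{l\ge j}(b_l^2-p_l)\ge0.$$
With $r_{n+1}=0$, a plane rotation takes $(b_j,r_{j+1})$ to $(\sqrt{p_j},r_j)$. Compose these rotations for $j=n,\dots,0$, starting with zero in the auxiliary coordinate and discarding that coordinate at the end. The result is an upper triangular contraction with $(Tb)_j=\sqrt{p_j}$. Rows with $a_j=0$ can be replaced by zero. ∎

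The last construction is a finite-dimensional case of Lance's interpolation lemma [18].

A *discrete control* has a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$, an $\mathcal F_0$-measurable pair $(m,s)$, and $X\in L^2(\mathcal F_n)$. It also has standard Gaussians $g_0,\dots,g_{n-1}$, with $g_j$ independent of $\mathcal F_j$ and measurable for $\mathcal F_{j+1}$. Its cost is defined using
$$a_j=\|X_j-X_{j-1}\|,\qquad b_j=\alpha^{-1/2}\langle X,g_j\rangle,$$
where $X_j=\mathbb E[X\mid\mathcal F_j]$, $X_{-1}=m$ and $b_n=0$.

**Lemma 2.** *Discrete controls give the same infimum in (3). If two controls differ only in their outputs $X,X'$, both of norm at most $C$, then $|\mathcal E(X)-\mathcal E(X')|\le C'\|X-X'\|^{1/2}$, with $C'$ independent of the filtration.*

*Proof.* Given a discrete control, join the partial sums of the $g_j$ by independent Brownian bridges. The mass $a_j^2$ then lies in $(j-1,j]$, and the mass $b_j^2$ in $[j,j+1]$. Since $\lambda$ is nondecreasing, the cost does not increase.

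Conversely, sample a control with mesh $h$, take the normalised increments of $W$ as the $g_j$, and place $a_j^2,b_j^2$ at $(j-1)h$. The tails of $\mathsf a$ do not increase, and those of $\mathsf b$ converge uniformly as $h\to0$. Apply Lemma 1(a).

Finally, $\mathsf a(J)$ and $\alpha\mathsf b(J)$ are squared norms of orthogonal projections of $X-m$. Lemma 1(a) therefore gives the continuity bound. ∎

### A.2 State evolution

A *program* is defined like a first-order method, except that it may also use $\mathbf x_0$ and $\boldsymbol\xi$. We use state evolution [11] in the following general form [12, Theorem 2.10 and its rectangular version].

The joint empirical law of the coordinates of the length-$N$ vectors of a program converges in probability, in quadratic Wasserstein distance, to the law of a family of scalar variables. The same holds for length $M$. These variables are built by the steps of the program, with $A$ and $A^\top$ replaced by
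$$\mathsf A=H+\alpha^{-1/2}G^*,\qquad \mathsf A^\top=\alpha^{1/2}G+\alpha H^*.$$
Here $(HX)_X$ is a centred Gaussian family independent of $\xi$, with $\langle HX,HX'\rangle=\langle X,X'\rangle$. Likewise $(GU)_U$ is a centred Gaussian family independent of $x_0$ and the seeds, with $\langle GU,GU'\rangle=\langle U,U'\rangle$. The star denotes the adjoint.

Programs can be concatenated, so Kolmogorov's theorem places all these variables on one pair of probability spaces. Let $\mathcal C$ and $\mathcal R$ be the $L^2$-closures of the variables of length-$N$ and length-$M$ vectors. Then $H:\mathcal C\to\mathcal R$ and $G:\mathcal R\to\mathcal C$ are isometries. By independence, if $X$ is a function of $x_0$, the seeds and $GU_1,\dots,GU_k$, then
$$G^*X\in{\rm span}(U_1,\dots,U_k).\tag{4}$$

Call a variable *observable* if it is an $L^2$-limit of variables of first-order methods. This property is preserved by $\mathsf A$ and $\mathsf A^\top$. Since Lipschitz functions are dense in $L^2$, it is also preserved by square-integrable Borel functions of finitely many variables.

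Bayesian AMP has the limit variables $m_0=0$ and
$$R_j=\xi+H(x_0-m_j),\qquad s_j=x_0+\alpha^{-1/2}GR_j,\qquad m_{j+1}=\mathbb E[x_0\mid s_j].\tag{5}$$
They come from a first-order method. Indeed, $R_0=y$, (4) shows that $R_j$ equals $y-\mathsf Am_j$ plus a multiple of $R_{j-1}$, and $s_j=m_j+\mathsf A^\top R_j/\alpha$. The posterior means are Lipschitz for our priors.

Put $v_j=\|R_j\|^2$. We have $\langle R_i,R_j\rangle=v_{\max(i,j)}$ by induction. If this holds up to $k$, the differences $s_i-s_k$, $i\le k$, are independent of $(x_0,s_k)$. Then $m_{k+1}=\mathbb E[x_0\mid s_0,\dots,s_k]$, which gives the claim up to $k+1$.

Consequently $v_j\downarrow v$, and $(m_j,s_j,R_j)$ converges in $L^2$ to observable variables $(m,s,R)$. Here $(m,s)$ is the Bayes pair, and $m=\mathbb E[x_0\mid s_0,s_1,\dots]$. For every $X\in\mathcal C$,
$$y-\mathsf AX=R-H(X-m)-\alpha^{-1/2}G^*X,\tag{6}$$
and therefore
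$$\langle R,y-\mathsf AX\rangle=v-\langle X,s-m\rangle=\sigma^2-\langle X-m,s-m\rangle.\tag{7}$$

For the informed pair, replace the last rule in (5) by $m_{j+1}=x_0$. This is still a program, with $R_j=\xi$ for $j\ge1$, and (6) and (7) still hold.

### A.3 Construction of the algorithm

Take a discrete control for the Bayes pair with $\mathbb P(X\ne0)\le\rho$, and take $T$ from Lemma 1(d). By successive conditional sampling, the joint law of $s$, the $g_j$ and the $X_j$ can be realised as
$$X_j=f_j(s,g_0,\dots,g_{j-1},\omega_0,\dots,\omega_j),\tag{8}$$
with Borel functions $f_j$ and independent seeds $\omega_j$.

Let $(\zeta_0,\dots,\zeta_n)$ be a further Gaussian seed, with covariance $I-T^\top T$. Define variables in $\mathcal C$ and $\mathcal R$ recursively by (8) and
$$E_j=\frac{X_j-X_{j-1}}{a_j},\qquad U_j=HE_j,\qquad g_j=\zeta_j-\sum_{i\le j}T_{ij}\,GU_i,$$
with $E_j=0$ if $a_j=0$.

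Suppose that the nonzero $U_i$ with $i<j$ are orthonormal and orthogonal to $R$. Then $g_0,\dots,g_{j-1}$ are independent standard Gaussians, independent of $x_0$, $s$ and the $\omega_i$. Hence $X_0,\dots,X_j$ have the intended joint law with $s$ and these Gaussians, and the nonzero $E_i$ with $i\le j$ are orthonormal. Moreover,
$$\langle U_j,R\rangle=\langle E_j,x_0-m\rangle=0.$$
This continues the induction.

All these variables are observable. Indeed, $U_j=\mathsf AE_j-\alpha^{-1/2}G^*E_j$, where $G^*E_j\in{\rm span}(R,U_0,\dots,U_{j-1})$ by (4), and $\alpha^{1/2}GU_j=\mathsf A^\top U_j-\alpha E_j$.

Let $X=X_n$. Gaussian regression of $GU_j$ on the $g_l$ gives $\alpha^{-1/2}\langle X,GU_j\rangle=-(Tb)_j$. By (4) and (6), the residual lies in the span of $R$ and the $U_j$. Hence
$$\|y-\mathsf AX\|^2=\frac{(\sigma^2-\langle X-m,s-m\rangle)^2}{v}+|a-Tb|^2\le\mathcal E(X).$$

Choose a first-order method whose limit variable is within $\eta$ of $X$. By Wasserstein convergence, its output is within $\eta+o(1)$ of a $K$-sparse vector. After truncation, the residual has norm at most $\sqrt{\mathcal E(X)}+C\eta+o(1)$ with high probability. This proves (i) and $\epsilon_{\rm Lip}\le\epsilon_*$.

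### A.4 Extracting a control from a Lipschitz map

**Lemma 3.** *Let $B$ be an $M\times N$ standard Gaussian matrix. Let $\mathbf x=f(B)\in\mathbb R^N$ satisfy $\|f\|\le C$ and $|f(B)-f(B')|\le L|B-B'|$. Let $I$ be an independent uniform index, and fix $n\ge2$.*

*On an extended probability space, there are a filtration $\sigma(I)=\mathcal G_0\subset\dots\subset\mathcal G_n$, with $B$ measurable for $\mathcal G_n$, and Gaussians $g_j$ as in a discrete control, with the following property. The sequences $a,b$ of $X=x_I$, taken with $X_{-1}=0$, satisfy*
$$\Gamma(a,b)\le N^{-1}\mathbb E\|B\mathbf x\|^2+C'n^{-1/2}+o(1).$$
*Here $C'$ depends only on $C,L,\alpha$, and $o(1)\to0$ as $N\to\infty$, uniformly in $f$.*

*Proof.* **Step 1: decomposition of the residual.** Write $B=B_1$ for a matrix Brownian motion $B_t$. Put $\mathbf x_t=\mathbb E[\mathbf x\mid B_t]=f_t(B_t)$ and $q(t)=\mathbb E\|\mathbf x_t\|^2$. For $t<1$, the map $f_t$ is smooth and $L$-Lipschitz. Its Jacobian has rank at most $N$, so
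$$|\nabla f_t|^2\le L^2N,\qquad 0\le q'\le L^2.\tag{9}$$

Let $\nabla_i$ denote the gradient in column $i$. For $t<1$, define
$$\mathbf u_t=\frac1{\sqrt N}\sum_i\nabla_if_{t,i}(B_t)=\frac{\mathbb E[(B_1-B_t)\mathbf x\mid B_t]}{(1-t)\sqrt N}\in\mathbb R^M.$$
The equality is Gaussian integration by parts. The first expression shows that $\mathbf u_t$ is a martingale. The second shows that it is a $2L/\sqrt{1-t}$-Lipschitz function of $B_t$, with $\|\mathbf u_t\|$ bounded for fixed $t$. We have
$$N^{-1/2}\,\mathbb E[B\mathbf x\mid B_t]=\mathbf Y_t+\mathbf u_t,\qquad \mathbf Y_t=N^{-1/2}B_t\mathbf x_t-t\mathbf u_t,\tag{10}$$
so $\mathbf Y_t$ is also a martingale. The variance formula for a Gaussian divergence gives
$$N\,\mathbb EY_{t,\mu}^2=t\,\mathbb E|\mathbf x_t|^2+t^2\,\mathbb E\sum_{i,j}\partial_{\mu i}f_{t,j}\,\partial_{\mu j}f_{t,i}.$$
Summing over $\mu$ and using (9), we obtain $\mathbb E\|\mathbf Y_t\|^2=tq(t)+O(1/N)$. By (10), $w(t)=\mathbb E\|\mathbf u_t\|^2$ is then bounded uniformly in $t$ and $N$.

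Put $t_j=j/n$, $q_j=q(t_j)$ and $w_j=w(t_j)$, with $q_{-1}=w_{-1}=0$. For $0\le j<n$, define nonnegative numbers by
$$\hat a_j^2=t_jq_j-t_{j-1}q_{j-1},\qquad \hat b_j^2=w_j-w_{j-1}.$$
Orthogonality of martingale increments and the triangle inequality give
$$N^{-1}\mathbb E\|B\mathbf x\|^2\ge\sum_{j<n}(\hat a_j-\hat b_j)^2-o(1)\ge\Gamma(\hat a,\hat b)-o(1).\tag{11}$$

**Step 2: construction of the Gaussians.** Let $B_t^i$ be column $i$ of $B_t$, and let $\mathbf u_t^i$ be $\mathbf u_t$ averaged over that column. For fixed $t<1$, the Gaussian Poincaré inequality gives
$$\sum_i\mathbb E|\mathbf u_t-\mathbf u_t^i|^2=O(N).\tag{12}$$
Set $Z_t=M^{-1/2}B_t^I\cdot\mathbf u_t^I$. Integration by parts in column $i$ yields
$$\mathbb E[XZ_t]=\frac{t}{N\sqrt M}\sum_i\mathbb E[\nabla_if_{t,i}\cdot\mathbf u_t^i]=\sqrt\alpha\,t\,w(t)+o(1).\tag{13}$$
In the last step we replaced $\mathbf u_t^i$ by $\mathbf u_t$, using Cauchy–Schwarz, (9) and (12).

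Let $\mathcal G_j$ be generated by $I$, the path of $B$ up to $t_j$, and $j$ auxiliary uniform variables. For $j\le n-2$, put $t=t_j$, $t'=t_{j+1}$ and $d_j=t'w(t')-tw(t)$. The increment $D=Z_{t'}-Z_t$ satisfies
$$\sqrt M\,D=(B_{t'}^I-B_t^I)\cdot\mathbf u_{t'}^I+B_t^I\cdot(\mathbf u_{t'}^I-\mathbf u_t^I).$$

We use the two-copy argument of Diaconis and Freedman [20]. Let $\tilde D$ and $\tilde{\mathbf u}$ come from an independent continuation of $B$ after time $t$. Given $I$ and all other columns in both continuations, $(D,\tilde D)$ is a centred Gaussian pair. The variance of $D$ and the covariance are, respectively,
$$(t'-t)\|\mathbf u_{t'}^I\|^2+t\|\mathbf u_{t'}^I-\mathbf u_t^I\|^2,\qquad t\,\langle\mathbf u_{t'}^I-\mathbf u_t^I,\ \tilde{\mathbf u}_{t'}^I-\mathbf u_t^I\rangle.$$
These are bounded. By (12), Gaussian concentration and the martingale property, they equal $d_j+o(1)$ and $o(1)$ in probability. Hence, for every $\theta$,
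$$\mathbb E\big|\mathbb E[e^{i\theta D}\mid\mathcal G_j]-e^{-\theta^2d_j/2}\big|^2\to0.$$

Since $\mathbb ED^4$ is bounded, the mean squared Wasserstein distance between the conditional law of $D$ and $\mathcal N(0,d_j)$ tends to zero. The conditional quantile coupling now gives a standard Gaussian $g_j$, independent of $\mathcal G_j$ and measurable for $\mathcal G_{j+1}$, with $\|D-\sqrt{d_j}\,g_j\|\to0$. By (13), $\sqrt{d_j}\,b_j=d_j+o(1)$, and so $b_j^2\ge d_j-o(1)$. Take $g_{n-1}$ to be an independent Gaussian.

**Step 3: comparison of tails.** For $0\le j<n$, (9) and Step 2 give
$$\sum_{l\ge j}a_l^2=q_n-q_{j-1}\le t_{n-1}q_{n-1}-t_jq_j+O(1/n),$$
$$\sum_{l\ge j}b_l^2\ge t_{n-1}w_{n-1}-t_jw_j-o(1)\ge w_{n-1}-t_jw_j-O(1/n)-o(1).$$
Also $a_n^2\le L^2/n$. Place $\hat a_j^2$ and $\hat b_j^2$ at $j-1$. Since $t_0=0$ and $t_j\le1$, the hypotheses of Lemma 1(a) hold on every tail, with $\eta=O(1/n)+o(1)$. Together with (11), this proves the lemma. ∎

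### A.5 The lower bound with a planted signal

We treat two cases together: the Bayes pair under (B), and the informed pair. In each case we show that a reachable level $\epsilon$ satisfies $2\epsilon\ge\inf\mathcal E$. Bold letters denote the vectors of the corresponding program (5).

With high probability, $\|A\mathbf x\|\ge c\|\mathbf x\|$ for all $K$-sparse $\mathbf x$. Indeed, take a $t$-net of the unit sphere on each support. Apart from the event $\|A\|_{\rm op}>3$, the failure probability is at most $2^N(3/t)^K(Ct)^M$, which vanishes for small $t$. Hence $\mathcal S(\epsilon)$ lies with high probability in a ball of fixed radius $C$.

Fix $\eta\in(0,1)$. Take a Lipschitz algorithm $\mathbf x$ that comes within $\eta$ of $\mathcal S(\epsilon)$ with probability bounded below along a subsequence. By projecting onto the ball, we may assume $\|\mathbf x\|\le C$, where $C$ does not depend on $\eta$.

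**Step 1: the output knows no more about the signal than $m$ does.** We claim that
$$\lim_{k\to\infty}\limsup_{N\to\infty}\mathbb E\langle\mathbf x,\mathbf x_0-\mathbf m_k\rangle^2=0.\tag{14}$$
This is trivial for the informed pair. For the Bayes pair,
$$\mathbb E\langle\mathbf x_0',\mathbf x_0\rangle=\mathbb E\big\|\mathbb E[\mathbf x_0\mid A,\mathbf y]\big\|^2\ge\mathbb E\big[2\langle\mathbf x_0,\mathbf m_k\rangle-\|\mathbf m_k\|^2\big]\to\mathbb Em_k^2.$$
All these overlaps have bounded moments. With (B), it follows that $\langle\mathbf x_0',\mathbf x_0\rangle\to\mathbb Em^2$ in $L^2$. Since $(\mathbf x_0',A,\mathbf y)$ has the law of $(\mathbf x_0,A,\mathbf y)$,
$$Q:=\langle\mathbf x_0'-\mathbf m_k,\mathbf x_0-\mathbf m_k\rangle\to\mathbb Em^2-\mathbb Em_k^2\quad\text{in }L^2.$$
The posterior second-moment operator of $\mathbf x_0-\mathbf m_k$ has squared Hilbert–Schmidt norm $\mathbb E[Q^2\mid A,\mathbf y]$. The expectation in (14) is therefore at most $C^2(\mathbb EQ^2)^{1/2}$, which proves the claim.

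**Step 2: conditioning.** Let $\mathcal H_k$ be generated by $\mathbf x_0,\boldsymbol\xi,\omega,A\mathbf x_0,A^\top\boldsymbol\xi$, and by $A\mathbf m_j,A^\top\mathbf R_j$ for $j\le k$. Put
$$V={\rm span}(\mathbf x_0,\mathbf m_1,\dots,\mathbf m_k),\qquad U={\rm span}(\boldsymbol\xi,\mathbf R_0,\dots,\mathbf R_k).$$
Then $\mathbf y\in U$ and $AV\subset U$. Each revealed product involves a vector already known, so Gaussian conditioning gives
$$A=\bar A+N^{-1/2}P_U^\perp BP_V^\perp.$$
Here $\bar A=A-P_U^\perp AP_V^\perp$ is $\mathcal H_k$-measurable, and $B$ is standard Gaussian and independent of $\mathcal H_k$.

Given $\mathcal H_k$, the vector $\tilde{\mathbf x}=P_V^\perp\mathbf x$ is an $L$-Lipschitz function of $B$ and is independent of $P_UB$. Thus, in probability,
$$\|\mathbf y-A\mathbf x\|^2=\|P_U(\mathbf y-A\mathbf x)\|^2+N^{-1}\|B\tilde{\mathbf x}\|^2+o(1).\tag{15}$$
By Gaussian concentration, each of the following differs from its conditional mean by $o(1)$ in probability:

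- $N^{-1}\|B\tilde{\mathbf x}\|^2$, for which we first restrict to $\|B\|_{\rm op}\le3\sqrt N$;
- the squared distance of $\mathbf x$ from the $K$-sparse vectors;
- $\|P_V\mathbf x\|^2$ and the overlaps of $\mathbf x$ with $\mathbf x_0,\mathbf m_j,\mathbf s_j$, for $j\le k$.

By a diagonal argument, select one successful outcome for each $N$ in a subsequence, with $\|A\|_{\rm op}\le3$, so that these approximations and state evolution hold for every fixed $k$. Pass to a further subsequence on which all the listed overlaps converge. Their limits define a bounded linear functional, which we write as $\langle\bar X,\cdot\rangle$ with $\bar X\in\mathcal C$.

By (14) and Markov's inequality along a sufficiently sparse sequence of $k$, the outcomes can also be selected so that
$$\langle\bar X,x_0-m\rangle=0.\tag{16}$$
From now on, $o(1)$ refers to $N\to\infty$ followed by $k\to\infty$.

**Step 3: putting the fixed point first.** Apply Gram–Schmidt to $m-m_0,m-m_1,\dots$, omitting dependent terms. This gives a possibly finite or empty sequence $e_0,e_1,\dots$. Put $\gamma_j=GHe_j$.

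Since $\langle He_j,R\rangle=\langle e_j,x_0-m\rangle=0$, the $\gamma_j$ are independent standard Gaussians, independent of $(m,s)$. Moreover,
$$e_j\text{ is a function of }(m,s,\gamma_0,\dots,\gamma_{j-1}).\tag{17}$$
For the Bayes pair, this holds because $m_i$ is a function of $s_{i-1}=s+\alpha^{-1/2}GH(m-m_{i-1})$. For the informed pair, the only possible term is $m/\|m\|$.

Define
$$p_j=\langle\bar X-m,e_j\rangle,\qquad c_j=\alpha^{-1/2}\langle\bar X,\gamma_j\rangle,\qquad r=\sigma^2-\langle\bar X-m,s-m\rangle.$$
Fix a finite $J$ not exceeding the number of the $e_j$. Since $A^\top\mathbf R_j=\alpha(\mathbf s_j-\mathbf m_j)$, we have $\langle\mathbf R_j,\mathbf y-A\mathbf x\rangle\to\langle R_j,y-\mathsf A\bar X\rangle$. The orthonormal variables $R/\sqrt v$ and $He_j$ lie in the closed span of the $R_j$. Bessel's inequality, (6) and (7) give
$$\|P_U(\mathbf y-A\mathbf x)\|^2\ge\frac{r^2}v+\sum_{j<J}(p_j+c_j)^2-o(1).\tag{18}$$

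For the Bayes pair with a nondegenerate prior, the $v_j$ decrease strictly, so the limiting Gram matrix of $\mathbf x_0,\mathbf m_1,\dots,\mathbf m_k$ is nonsingular. In the other cases $V={\rm span}(\mathbf x_0)$. Projections onto $V$ therefore pass to the limit. The limiting space lies in the span of $x_0-m$ and the $e_j$, and $m$ lies in the span of the $e_j$. Using (16), we obtain
$$\|P_V\mathbf x\|^2\le\sum_j\langle\bar X,e_j\rangle^2+o(1)=\sum_jp_j^2+2\langle\bar X,m\rangle-\|m\|^2+o(1).\tag{19}$$

**Step 4: assembling the control.** Fix the value of $\mathcal H_k$ at the selected outcome, and let $B$ be random again. Apply Lemma 3 to $\tilde{\mathbf x}$, obtaining $\mathcal G_j$, $g_j$ and sequences $\tilde a,\tilde b$.

Let $X=x_I$. The Poincaré inequality gives $\mathbb E\|P_V(\mathbf x-\mathbb E\mathbf x)\|^2=o(1)$. Thus $X$ and $\tilde x_I$ have the same martingale increments after $\mathcal G_0$ and the same correlations with the $g_j$, up to $o(1)$.

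By Wasserstein convergence, we can couple $I$ with a copy of the limit variables, independently of the Brownian path and the auxiliary variables. We choose the coupling so that the $I$th coordinates of $\mathbf m_j,\mathbf s_j$, $j\le k$, are close to $m_j,s_j$ in $L^2$. Then
$$\mathbb E[Xz]=\langle\bar X,z\rangle+o(1)\qquad\text{for }z=m,\ s,\ e_j,\ \gamma_j\quad(j<J),$$
because each such $z$ is an $L^2$-limit of linear combinations of the $m_j$ and $s_j$.

Form a discrete control with Gaussians $\gamma_0,\dots,\gamma_{J-1},g_0,\dots,g_{n-1}$ and filtration
$$\mathcal F_j=\sigma(m,s,\gamma_0,\dots,\gamma_{j-1})\quad(j<J),\qquad \mathcal F_{J+j}=\sigma(m,s,\gamma_0,\dots,\gamma_{J-1})\vee\mathcal G_j.$$
Compare its sequences $a,b$ with
$$a'=(|p_0|,\dots,|p_{J-1}|,\tilde a),\qquad b'=(c_0,\dots,c_{J-1},\tilde b).$$
We have $b=b'+o(1)$, and $a_j=a_j'+o(1)$ for $j>J$. For $j\le J$, (17) and Bessel's inequality, followed by (19), give
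$$\sum_{l\ge j}a_l^2\le\mathbb E(X-m)^2-\sum_{l<j}p_l^2+o(1)\le\sum_{l\ge j}(a_l')^2+\sum_{l\ge J}p_l^2+o(1).$$
Lemma 1(c), Lemma 3, (15) and (18) show that
$$\frac{r^2}v+\Gamma(a',b')\le\frac{r^2}v+\sum_{j<J}(p_j+c_j)^2+\Gamma(\tilde a,\tilde b)\le2\epsilon+C_1\eta+C'n^{-1/2}+o(1).$$
Choose $n$ large and $J$ so that $\sum_{l\ge J}p_l^2$ is small. Then choose $k$, and finally $N$, large. Lemma 1(a) gives $\mathcal E(X)\le2\epsilon+C_2\eta$.

Finally, let $X'$ be the $I$th coordinate of a nearest $K$-sparse vector to $\mathbf x$. Then $\mathbb P(X'\ne0)\le\rho$ and $\|X-X'\|\le\eta+o(1)$. Lemma 2 yields $\mathcal E(X')\le2\epsilon+C_3\sqrt\eta$. The constants $C_1,C_2,C_3$ do not depend on $\eta$ or $L$, so letting $\eta\to0$ completes the proof of Theorem 1. ∎

## Appendix B. Proof of Theorem 2

By Theorem 1(ii), part (i) follows from an upper bound on $\epsilon_*$ and a lower bound on $\epsilon_\circ$. Constants denoted by $c$ and $C$, with or without subscripts, do not depend on $\delta$.

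### B.1 A control with small cost

Fix $0<k<k'<1$, put $\chi=k'/k>1$, and let $\ell_0$ be a large constant. Define
$$\ell(t)=\sqrt{\ell_0^2+t/k},\qquad\delta_t=e^{-\ell(t)},\qquad p(t)=\alpha-\delta_t,\qquad\theta_t=\sqrt{2k'\ell(t)}.$$
Then $\theta_t^2p'(t)=\chi\delta_t$. Take $t_*=k(\log^2(1/\delta)-\ell_0^2)$, so that $p(t_*)=\rho$.

Let $O_t$ be the stationary Ornstein–Uhlenbeck process $dO=-\frac12O\,dt+dW$. Let $\tau$ be an $\mathcal F_0$-measurable label, with $\tau$, $O$ and $s$ independent. Give $\tau$ mass $p(0)$ at zero, density $p'(t)/\mathbb P(|Z|>\theta_t)$ on $(0,t_*]$, and its remaining mass at infinity. This is possible for large $\ell_0$, since the integral of the density is at most
$$C\int_{\ell_0}^\infty\sqrt\ell\,e^{-(1-k')\ell}\,d\ell<1-\alpha.$$

Call the coordinate active from time $\tau$ onwards if $\tau=0$, or if $\tau\le t_*$ and $|O_\tau|>\theta_\tau$. It is active at time $t$ with probability $p(t)$. Put
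$$\Xi=\mathbf 1_{\{0<\tau\le t_*,\ |O_\tau|>\theta_\tau\}}\,e^{-\tau/2}\theta_\tau\,{\rm sgn}(O_\tau)+\int_0^{t_*}\mathbf 1_{\{\text{active at }t\}}\,e^{-t/2}\,dW_t.$$
The terms arising after time $u$ are orthogonal, so
$$\mathbb E\,{\rm Var}(\Xi\mid\mathcal F_u)\le\int_u^{t_*}e^{-t}\big(p(t)+\chi\delta_t\big)\,dt.\tag{20}$$
The integral with $u=0$ equals $\mathbb E\Xi^2$.

The coefficient of $dW_u$ in $O_t$ is $e^{-(t-u)/2}$, and $\mathbb E[\theta|Z|;|Z|>\theta]\ge\theta^2\mathbb P(|Z|>\theta)$. Gaussian regression therefore shows that the kernel $\beta$ of $\Xi$ satisfies
$$\beta(u)\ge e^{-u/2}\big(p(u)+\psi(u)\big),\qquad\psi(u)=\chi\int_u^{t_*}e^{-(t-u)}\delta_t\,dt.$$
Since $\ell'\le1/(2k\ell_0)$,
$$\psi(u)\ge\frac{\chi\delta_u}{1+1/(2k\ell_0)}-\chi e^{-(t_*-u)}.$$
Using $z^2/\alpha\ge2z-\alpha$ and $\chi>1$, we obtain for large $\ell_0$
$$\frac{\beta(u)^2}\alpha-e^{-u}\big(p(u)+\chi\delta_u\big)\ge e^{-u}\big(2\psi(u)-(1+\chi)\delta_u\big)\ge c\,e^{-u}\delta_u-2\chi e^{-t_*}.\tag{21}$$
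In particular, $\alpha^{-1}\int\beta^2-\mathbb E\Xi^2\ge c_1>0$ for small $\delta$.

Now take $X=\zeta+C_1\Xi$, where $\zeta=c_2(s-m)\mathbf 1_{\{\tau=0\}}$. Then $\mathbb P(X\ne0)\le\rho$, and $\mathbb E[\Xi\mid\tau,s]=0$ by symmetry. We have $s\neq m$ in $L^2$, because $\langle s,s-m\rangle=v/\alpha$. We can therefore choose $c_2$ so that $\langle X,s-m\rangle=v$, which makes the first term of the cost vanish.

Choose $C_1$ with $C_1^2c_1\ge\|\zeta-m\|^2$. Then $|\mathsf a|\le|\mathsf b|$. Together with (20) and (21), this gives $\mathsf a(J)\le\mathsf b(J)+Ct_*e^{-t_*}$ for every tail. By Lemma 1(a) and (c),
$$2\epsilon_*\le Ct_*e^{-t_*}.$$
Since $k$ can be arbitrarily close to one, this is the required upper bound.

### B.2 No control does better

Take a control, for either pair, with $\mathbb P(X\ne0)\le\rho$. We may assume that its cost $\mathcal E$ is below a small constant. The first term of the cost then forces $|\mathsf a|=\|X-m\|^2\ge c$, and Lemma 1(b) gives $|\mathsf b|\ge c_1$.

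**Step 1: logarithmic time.** Make a deterministic, right-continuous time change $t(u)$, $u\ge0$, such that $\mathsf b((t(u),\infty))=|\mathsf b|e^{-u}$. Divide both $X$ and $Z_u=\alpha^{-1}\int_{t(u)}^{t_*}\beta\,dW$ by $\sqrt{|\mathsf b|/\alpha}$, and index the filtration by $u$. Then
$$Z_u=\int_u^\infty e^{-t/2}\,d\tilde W_t,\qquad\mathbb E[XZ_u]=\alpha e^{-u},$$
for a Brownian motion $\tilde W$ of the new filtration. Lemma 1(b) gives $\mathbb E(X-X_u)^2\le(\alpha+\delta/2)e^{-u}+C\mathcal E/\delta$. Hence, for all $u\ge0$,
$$2\mathbb E[XZ_u]-\mathbb E(X-X_u)^2\ge(\rho+\delta/2)e^{-u}-C\mathcal E/\delta.\tag{22}$$

**Step 2: a weighted sum over scales.** Fix $k\in(0,1)$. Put $\ell(u)=\sqrt{1+ku}$, and define $u_*$ by $\ell(u_*)=\ell_*:=k^{-1}\log(1/\delta)$. Set
$$w(u)=\begin{cases}e^{\ell(u)},&u\le u_*,\\[2pt] e^{\ell_*}\big/\big(k+(1-k)e^{u-u_*}\big),&u>u_*,\end{cases}\qquad T(u)=\frac2k\,e^{\ell(\min(u,u_*))},$$
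and let $\Lambda(u)=e^uw(u)$ and $\nu(u)=\int_0^uw$. Direct computation gives the following facts.

- For $u<u_*$, we have $\nu=(\ell-1)T$, $\ T'\le T/(2\ell)$ and $T\Lambda'/\Lambda-2w\ge(1-k)T$.
- For $u>u_*$, we have $T'=0$ and $T\Lambda'/\Lambda=2w$.
- The function $\Lambda$ increases to $\Lambda_\infty=e^{\ell_*+u_*}/(1-k)$. For small $\delta$, $e^{\ell_*}\le\nu_\infty<\infty$.

Give the measure $d\Lambda$ an atom $\Lambda(0)$ at zero, so that $\int e^{-u}d\Lambda=\nu_\infty$. Define
$$Y_u=\int_0^u\Lambda(t)e^{-t/2}\,d\tilde W_t+\int_{[0,u]}X_t\,d\Lambda(t).$$
Integrating (22) against $d\Lambda$ gives
$$\mathbb E\big[2XY_\infty-\Lambda_\infty X^2\big]-\int\mathbb EX_u^2\,d\Lambda\ge(\rho+\delta/2)\nu_\infty-C\Lambda_\infty\mathcal E/\delta.\tag{23}$$

**Step 3: a potential.** Let
$$\phi(u,z)=T\log\Big(1+\exp\frac{z^2/\Lambda-\nu}{T}\Big).$$
Completing the square shows that
$$2XY_\infty-\Lambda_\infty X^2\le\nu_\infty\mathbf 1_{\{X\ne0\}}+\phi(\infty,Y_\infty).\tag{24}$$

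Write $h=z^2/(\Lambda T)$ and $\pi=(1+e^{\nu/T-h})^{-1}$. By Itô's formula and $X_u\phi_z-X_u^2\le\phi_z^2/4$, the drift of $\phi(u,Y_u)-\int_{[0,u]}X_t^2\,d\Lambda$ is at most
$$\phi_u+\tfrac12\Lambda w\,\phi_{zz}+\tfrac14\Lambda'\phi_z^2=T'H_2(\pi)-\Big(\frac{T\Lambda'}{\Lambda}-2w\Big)\pi(1-\pi)h.\tag{25}$$
This vanishes for $u>u_*$.

For $u<u_*$, we use the elementary bound
$$H_2(\pi)\le2\pi(1-\pi)\big(2+|h-\nu/T|\big)\le2\pi(1-\pi)(2\ell+h).$$
It shows that (25) is at most
$$T\pi(1-\pi)\big\{2-(1-k-1/\ell)h\big\}.$$
If $\ell\ge2/(1-k)$, this is positive only when $h\le4/(1-k)$, and then $T\pi\le(2/k)e^{h+1}$ is bounded. If $\ell<2/(1-k)$, then $T'H_2(\pi)$ is bounded. Thus the drift is at most a constant $C_k$ throughout.

At $u=0$, the process is at most $T(0)\log2$. Its stochastic integral part is a martingale, because $\phi_z$ grows linearly and $Y$ is bounded in $L^2$. Fatou's lemma gives
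$$\mathbb E\phi(\infty,Y_\infty)-\int\mathbb EX_u^2\,d\Lambda\le C_k(1+u_*).$$
Combining this with (23) and (24), we obtain
$$\tfrac12\delta\nu_\infty\le C_k(1+u_*)+C\Lambda_\infty\mathcal E/\delta.$$
Now $\delta\nu_\infty\ge\delta^{1-1/k}$, whereas $u_*\le k^{-3}\log^2(1/\delta)$. For small $\delta$ it follows that
$$\mathcal E\ge c_k\,\delta^2\exp\{-k^{-3}\log^2(1/\delta)\}.$$
Taking $k$ close to one completes the proof of part (i).

### B.3 The ground state

**Lower bound.** For a fixed support of size $K$, given $A$ and $\mathbf x_0$, the residual sum of squares is $\sigma^2$ times a noncentral chi-square variable with $M-K$ degrees of freedom. It is below $t\sigma^2(M-K)$ with probability at most $(et)^{(M-K)/2}$. Take $t=e^{-2-2H_2(\rho)/\delta}$ and sum over supports. With high probability,
$$\epsilon_{\rm GS}\ge c\,\delta\,e^{-2H_2(\rho)/\delta}.$$

**A second-moment estimate.** Fix $0<h<H_2(\alpha)$ and put $\vartheta=e^{-2h/\delta}$. Draw a unit vector $\mathbf w$ by choosing a uniform support $S$ of size $K$ and then a uniform direction on it. For an $(M-1)\times N$ standard Gaussian matrix $B$, set
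$$\Psi(\mathbf w)=(1+1/\vartheta)^{(M-1)/2}e^{-|B\mathbf w|^2/(2\vartheta)}.$$
Then $\mathbb E_B\Psi=1$. For an independent copy $\mathbf w'$ with support $S'$, and $q=\mathbf w\cdot\mathbf w'$,
$$F:=\mathbb E_B\Psi(\mathbf w)\Psi(\mathbf w')=\big(1-q^2/(1+\vartheta)^2\big)^{-(M-1)/2}.$$

Write $q=\sqrt b\,t$, where $b=\sum_{i\in S'}w_i^2$. The variable $t$ is independent of $b$, with density at most $\sqrt K(1-t^2)^{(K-3)/2}$ on $[-1,1]$.

Put $b_0=(K-3)/(M-1)$. If $b\le b_0$, the inequality $1-bt^2\ge(1-t^2)^b$ gives $F\le(1-t^2)^{-(K-3)/2}$. For every $b$, and $\vartheta\le1/2$, we have
$$F\le(1-t^2)^{-(K-3)/2}\,\vartheta^{-(M-K+2)/2}.$$
Therefore
$$\mathbb E[F\mid b]\le2\sqrt K\big(1+e^{hN+o(N)}\mathbf 1_{\{b>b_0\}}\big).\tag{26}$$

The fraction $f=|S\cap S'|/K$ is hypergeometric, with exponential rate
$$H_2(\rho)-\rho H_2(f)-(1-\rho)H_2\Big(\frac{\rho(1-f)}{1-\rho}\Big).$$
This rate vanishes only at $f=\rho$, and equals $H_2(\rho)$ at $f=1$. Given $f$, the variable $b$ has a beta law. The Chernoff bound gives $\mathbb P(b\ge z\mid f)\le e^{-KD(f\|z)/2}$ for $z\ge f$, where $D$ is the binary relative entropy.

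As $z\to1$, $D(f\|z)$ diverges uniformly for $f$ bounded away from one. Since $b_0\to\rho/\alpha$, the exponential rate of $\mathbb P(b>b_0)$ exceeds $(h+H_2(\alpha))/2$ for small $\delta$. For $z_0=(1+\alpha)/2$, the rate of $\mathbb P(b>z_0)$ is also bounded away from zero, uniformly in small $\delta$. By (26), for small $\delta$ and large $N$,
$$\mathbb EF\le3\sqrt K,\qquad\mathbb E[F;\ q^2>z_0]\le e^{-4cN}.\tag{27}$$

**Many separated vectors near the kernel.** Condition on a typical $\mathbf x_0$. Let $\mathcal W$ be the set of $K$-sparse unit vectors with $|\mathbf w\cdot\mathbf x_0|\le N^{1/4}$. By Chebyshev's inequality, $\mathbf w\in\mathcal W$ with probability $1-o(1)$. Put
$$\mathcal W_B=\{\mathbf w\in\mathcal W:|B\mathbf w|^2\le2\vartheta M\},\qquad\mathcal Z=\mathbb E_{\mathbf w}\big[\Psi\,\mathbf 1_{\mathcal W_B}\big].$$
Under the tilt by $\Psi$, the entries of $B\mathbf w$ are independent Gaussians of variance $\vartheta/(1+\vartheta)$. Hence $\mathbb E\mathcal Z\to1$.

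Apply the Paley–Zygmund and Markov inequalities to (27). With probability at least $c_1/\sqrt N$, we have $\mathcal Z\ge1/2$, and the pairs with $q^2>z_0$ have total weight at most $e^{-3cN}$. On this event, sampling from the normalised weight shows that $\mathcal W_B$ contains $\lfloor e^{cN}\rfloor$ points with pairwise inner products at most $\sqrt{z_0}$.

Let $\mathbf g\in\mathbb R^N$ be an independent standard Gaussian vector. By Sudakov's inequality and Gaussian concentration, with probability at least $c_1/(2\sqrt N)$ some $\mathbf w\in\mathcal W_B$ satisfies $\mathbf g\cdot\mathbf w\ge c_2\sqrt N$.

**Fitting the data.** Let $A'$ be obtained from $A$ by resampling its action on ${\rm span}(\mathbf x_0)$. Then $A'$ has the law of $A$ and is independent of $(\mathbf x_0,\mathbf y)$. With high probability, $|(A-A')\mathbf w|=O(N^{-1/4})$ uniformly on $\mathcal W$.

Condition also on a typical $\mathbf y$. Take $\mathbf g=\sqrt N A'^\top\mathbf y/|\mathbf y|$ and $B=\sqrt NP_{\mathbf y}^\perp A'$, the latter written in an orthonormal basis of $\mathbf y^\perp$. For $\mathbf w$ as above, the vector $\mathbf x=\sqrt N|\mathbf y|\,\mathbf w/(\mathbf g\cdot\mathbf w)$ satisfies
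$$|\mathbf x|\le|\mathbf y|/c_2,\qquad|\mathbf y-A'\mathbf x|=N^{-1/2}|B\mathbf x|\le C\sqrt{\vartheta N}.$$

The minimum of $|\mathbf y-\lambda A'\mathbf w|$ over $\mathbf w\in\mathcal W$ and $0\le\lambda\le|\mathbf y|/c_2$ is an $O(1)$-Lipschitz function of $\sqrt NA'$. We have shown that it is at most $C\sqrt{\vartheta N}$ with probability at least $c_1/(2\sqrt N)$. By Gaussian concentration, it is at most $C\sqrt{\vartheta N}+o(\sqrt N)$ with high probability.

Replacing $A'$ by $A$ changes this minimum by $o(\sqrt N)$. Hence $\epsilon_{\rm GS}\le Ce^{-2h/\delta}$ with high probability. Since $h<H_2(\alpha)$ was arbitrary, part (ii) follows. ∎
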